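\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ra}{\rightarrow}
\newcommand{\nat}{\mathit{nat}}
\newcommand{\arr}{\mathit{array}}
\newcommand{\nil}{\mathit{nil}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ax}{\mathcal{A}}
\newcommand{\Ru}{\mathcal{R}}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem*{example}{Example}
\newtheorem*{remark}{Remark}

\title{Choosing the Safe Part of an Environment in Advance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dowek has shown that a functional Pure type system can be used with
ill-formed contexts, provided the type of a variable is checked at each
use and bound variables are chosen fresh and of the right sort: every
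typing obtained in this way follows, by the usual rules, from some of
the same declarations. We give a simpler proof. Instead of assembling a
well-formed context along the derivation, we choose one of maximal
length beforehand. A single induction on derivations then suffices, and
the same context serves for all terms. Like the original proof, ours
uses strengthening, whose proof is recalled in an appendix.
\end{abstract}

\section{Introduction}

In the Calculus of constructions, the context
$$\Gamma~=~\nil:(\arr~z),~z:\nat,~w:(*~*),~\arr:\nat \ra *,~\nat:*$$
has two defects: some variables are mentioned before they are declared,
and the type of $w$ is meaningless. Most of it can nevertheless be
saved. Starting from nothing, we can accept the declaration of $\nat$,
then those of $z$ and $\arr$, and then that of $\nil$. We reach the
well-formed context
$$\Delta~=~\nat:*,~z:\nat,~\arr:\nat \ra *,~\nil:(\arr~z)$$
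to which no declaration of $\Gamma$ can be added. To find it, we did
not have to know which term was going to be typed.

\subsection{Typing in an Unsafe Environment}

\begin{figure}[t]
$$\frac{}{\Gamma \vdash' s_1:s_2}
  ~\mbox{(sort')}\quad \langle s_1,s_2\rangle \in \Ax
\qquad\qquad
\frac{\Gamma \vdash' A:s}{\Gamma \vdash' x:A}
  ~\mbox{(var')}\quad (x:A) \in \Gamma,~x \in \V_s$$
$$\frac{\Gamma \vdash' C:s_1 \qquad \Gamma,x:C \vdash' D:s_2}
       {\Gamma \vdash' (x:C) \ra D:s_3}
  ~\mbox{(prod)}\quad \langle s_1,s_2,s_3\rangle \in \Ru$$
$$\frac{\Gamma \vdash' C:s_1 \qquad \Gamma,x:C \vdash' D:s_2
        \qquad \Gamma,x:C \vdash' u:D}
       {\Gamma \vdash' \lambda x:C~u:(x:C) \ra D}
  ~\mbox{(abs)}\quad \langle s_1,s_2,s_3\rangle \in \Ru$$
$$\frac{\Gamma \vdash' u:(x:C) \ra D \qquad \Gamma \vdash' v:C}
       {\Gamma \vdash' u~v:(v/x)D}
  ~\mbox{(app)}
\qquad
\frac{\Gamma \vdash' t:B \qquad \Gamma \vdash' A:s}
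       {\Gamma \vdash' t:A}
  ~\mbox{(conv)}\quad B \equiv A$$
\caption{Dowek's system $\T'$. In (prod) and (abs), the bound variable
$x$ is chosen in $\V_{s_1}$ and fresh for $\Gamma$.}
\label{rules}
\end{figure}

Dowek \cite{Dowek} has proposed typing rules, recalled in Figure
\ref{rules}, that work directly in a context such as $\Gamma$. They ask
nothing of the context as a whole, but each use of a variable must come
with a derivation showing that its type is well-typed. We write
$\vdash'$ for derivability with these rules and $\vdash$ for
derivability with the usual ones. His main theorem states that, in a
functional Pure type system, $\Gamma \vdash' t:A$ implies
$\Delta \vdash t:A$ for some context $\Delta$ made of declarations of
$\Gamma$, possibly in another order. The convention on bound variables
given in the figure is part of the statement, and is discussed in
Section \ref{arbitrary}.

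\subsection{Choosing the Context in Advance}

We show that any context obtained as in the opening example will do.
Say that a well-formed $\Delta \subseteq \Gamma$ is \emph{saturated} if
no further declaration of $\Gamma$ can be appended to it, and try to
replay in $\Delta$ a derivation made in $\Gamma$. The danger is to meet
a variable $x:A$ that was left out of $\Delta$. But at that point we
have already replayed the premise of (var'), so we know that
$\Delta \vdash A:s$. Had $x:A$ been left out, it could be appended.
Hence it is in $\Delta$.

It remains to see that saturation survives when we pass under a binder,
that is, that a fresh variable cannot make a rejected declaration
acceptable. This is an instance of the strengthening property of the
usual system.

\subsection{Previous Work}

The theorem proved here is Theorem 3.1 of \cite{Dowek}. The proof given
there attaches a well-formed context to each node of the derivation.
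The contexts of the premises must then be merged at each rule with
several premises, and reordered at each binder to bring the bound
variable to the end. This takes three inductions on derivations (Lemmas
3.1, 3.2, and 3.4 of that paper), two inductions on contexts (Lemmas
2.4 and 2.5), and a reordering lemma (Lemma 3.3), on top of thinning
and strengthening, which are quoted from Geuvers and Nederhof
\cite{GN} and Barendregt \cite{Barendregt}.

Geuvers, Krebbers, McKinna, and Wiedijk \cite{GKMW} had used the same
method for a system in which variables are labelled with their types:
their Theorem 19 also rests on merging and reordering (their Lemmas 5
and 15). Earlier, Sacerdoti Coen \cite{Sacerdoti} had studied how to
rebuild an environment from a library, and Dowek credits him with the
idea of sorting declarations topologically.

Our induction is modelled on Dowek's Key lemma
\cite[Lemma 3.2]{Dowek}, which treats the case where $\Gamma$ is
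already well-formed and $\Delta = \Gamma$. Obtaining a closure property
from maximality is an old device, familiar from Lindenbaum's lemma. The
contribution of this note is to observe that, with saturation as its
invariant, this one induction proves the whole theorem. Merging,
reordering, thinning for $\vdash'$, and the induction that builds the
context all disappear, and $\Delta$ depends on $\Gamma$ only. We keep
one special case of strengthening. It is classical, but to leave no
work hidden we derive it, in Appendix \ref{appendix}, from the basic
properties of functional Pure type systems.

\section{Pure Type Systems}

We fix a set of sorts, a set $\Ax$ of pairs of sorts, and a set $\Ru$
of triples of sorts. As in \cite{Dowek}, the system is functional: in
an element of $\Ax$ or of $\Ru$, the last sort is determined by the
preceding ones. The variables are partitioned into infinite sets
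$\V_s$, one for each sort $s$. Terms are given by
$$t~=~x~|~s~|~(x:C) \ra D~|~\lambda x:C~u~|~u~v$$
and are taken up to renaming of bound variables. We write $(v/x)D$ for
substitution and $\equiv$ for $\beta$-conversion.

A context is a finite list of declarations $x:A$, no variable being
declared twice. We write $\Delta \subseteq \Gamma$ when each
declaration of $\Delta$ belongs to $\Gamma$, whatever the order. A
variable is \emph{fresh} for $\Gamma$ if it is neither declared in
$\Gamma$ nor free in one of its types.

\begin{definition}[The type system $\T$]
The relation $\vdash$ is generated by the rules (prod), (abs), (app),
and (conv) of Figure \ref{rules}, written with $\vdash$, and the rules
$$\frac{}{\vdash s_1:s_2}
  ~\mbox{\rm (sort)}\quad \langle s_1,s_2\rangle \in \Ax$$
$$\frac{\Gamma \vdash A:s}{\Gamma,x:A \vdash x:A}
  ~\mbox{\rm (start)}\quad x \in \V_s
\qquad\qquad
\frac{\Gamma \vdash t:A \qquad \Gamma \vdash B:s}{\Gamma,x:B \vdash t:A}
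  ~\mbox{\rm (weak)}\quad x \in \V_s$$
\end{definition}

\begin{definition}[Well-formed]
A context is well-formed if, for each of its prefixes $\Delta,x:A$, we
have $\Delta \vdash A:s$, where $s$ is the sort such that $x \in \V_s$.
\end{definition}

\begin{lemma}[Start]\label{start}
If $\Delta$ is well-formed, then $\Delta \vdash s_1:s_2$ for each
$\langle s_1,s_2\rangle \in \Ax$, and $\Delta \vdash x:A$ for each
$(x:A) \in \Delta$.
\end{lemma}

\begin{proof}
Apply (sort), or apply (start) to the prefix that ends with $x:A$. Then
add the remaining declarations with (weak). Well-formedness supplies
the premises.
\end{proof}

The next lemma is a special case of \cite[Lemma 26]{GN} and
\cite[Lemma 5.2.17]{Barendregt}. A proof is given in Appendix
\ref{appendix}.

\begin{lemma}[Strengthening]\label{strengthening}
If $\Delta,x:C \vdash B:s$ and $x$ is not free in $B$, then
$\Delta \vdash B:s$.
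\end{lemma}

\section{Arbitrary Contexts}\label{arbitrary}

\begin{definition}[The type system $\T'$]
The relation $\vdash'$ is generated by the six rules of Figure
\ref{rules}.
\end{definition}

The two conditions on the bound variable of (prod) and (abs) are not
printed with the rules in \cite{Dowek}, but its proof uses both.
Freshness is assumed in its Lemma 3.4. The condition $x \in \V_{s_1}$
is used in its Lemma 3.2, where $\Gamma \vdash C:s_1$ is what allows
(start) and (weak) to introduce $x:C$. We check after the theorem that
nothing is lost by stating them.

\begin{definition}[Saturated]
A context $\Delta$ is saturated in $\Gamma$ if
\begin{itemize}
\item $\Delta$ is well-formed and $\Delta \subseteq \Gamma$,
\item whenever $(y:B) \in \Gamma$, $y \in \V_s$, and
  $\Delta \vdash B:s$, we have $(y:B) \in \Delta$.
\end{itemize}
\end{definition}

\begin{lemma}[Extension]\label{extension}
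Let $\Delta$ be saturated in $\Gamma$. If $\Delta \vdash C:s$ and
$x \in \V_s$ is fresh for $\Gamma$, then $\Delta,x:C$ is saturated in
$\Gamma,x:C$.
\end{lemma}

\begin{proof}
The context $\Delta,x:C$ is well-formed, is included in $\Gamma,x:C$,
and contains $x:C$. Let $(y:B) \in \Gamma$, with $y \in \V_{s'}$ and
$\Delta,x:C \vdash B:s'$. Being fresh for $\Gamma$, the variable $x$ is
not free in $B$. So $\Delta \vdash B:s'$ by Lemma \ref{strengthening},
and $(y:B) \in \Delta$ by saturation.
\end{proof}

\begin{lemma}[Replay]\label{replay}
If $\Gamma \vdash' t:A$, then $\Delta \vdash t:A$ for every $\Delta$
saturated in $\Gamma$.
\end{lemma}

\begin{proof}
We use induction on the derivation and distinguish cases according to
its last rule.
\begin{itemize}
\item For (sort'), Lemma \ref{start} gives the result.

\item For (var'), the term $t$ is a variable $x \in \V_s$ with
  $(x:A) \in \Gamma$, and the induction hypothesis gives
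  $\Delta \vdash A:s$. So $(x:A) \in \Delta$ by saturation, and
  $\Delta \vdash x:A$ by Lemma \ref{start}.

\item For (prod) and (abs), the induction hypothesis for the first
  premise gives $\Delta \vdash C:s_1$. By Lemma \ref{extension},
  $\Delta,x:C$ is saturated in $\Gamma,x:C$. The induction hypothesis
  for the other premises therefore gives $\Delta,x:C \vdash D:s_2$ and,
  for (abs), $\Delta,x:C \vdash u:D$. We apply the same rule in $\T$.

\item For (app) and (conv), both premises have the context $\Gamma$.
  By induction hypothesis they hold in $\T$ with the context $\Delta$,
  and we apply the same rule in $\T$. \qedhere
\end{itemize}
\end{proof}

\begin{theorem}\label{main}
In a functional Pure type system, with $\vdash'$ defined as in Figure
\ref{rules}, every context $\Gamma$ includes a well-formed context
$\Delta$ such that, for all $t$ and $A$, $\Gamma \vdash' t:A$ implies
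$\Delta \vdash t:A$.
\end{theorem}

\begin{proof}
The empty context is well-formed, and no context included in $\Gamma$
is longer than $\Gamma$. So there is a well-formed
$\Delta \subseteq \Gamma$ of maximal length. Let $(y:B) \in \Gamma$,
with $y \in \V_s$ and $\Delta \vdash B:s$. If $y:B$ were not in
$\Delta$, then $y$, which is declared only once in $\Gamma$, would not
be declared in $\Delta$, and $\Delta,y:B$ would be a longer well-formed
context included in $\Gamma$. Thus $\Delta$ is saturated in $\Gamma$,
and Lemma \ref{replay} applies.
\end{proof}

\begin{example}
For the contexts $\Gamma$ and $\Delta$ of the introduction, with
$\nat,\arr \in \V_\Box$ and $z,\nil \in \V_*$, the context $\Delta$ has
maximal length, because $(*~*)$ has no type. So every typing that $\T'$
derives in $\Gamma$, for instance $\nil:(\arr~z)$, holds in $\T$ in
this one context $\Delta$.
\end{example}

\begin{remark}[Bound variables]
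Without freshness, the statement of \cite{Dowek} would be false. In the
Calculus of constructions, with $x \in \V_\Box$ and $y \in \V_*$, we
have $y:x,\,x:* \vdash' y:x$, and (abs) would yield
$y:x \vdash' (\lambda x:*~y):(x:*) \ra x$. Yet the only well-formed
context included in $y:x$ is empty, and it does not declare $y$.

The status of the condition $x \in \V_{s_1}$ depends on what renaming
is allowed to do. If it must preserve the sorts of variables, the
condition is necessary too: for $x \in \V_*$, the typing
$(x:*) \ra *:\Box$ would hold in the empty context in $\T'$ but not in
$\T$. If renaming may change sorts, the condition can be dropped from
$\T'$, and Lemma \ref{replay} remains true. Indeed, in the case of
(prod) and (abs), let $x \in \V_s$. If $\Delta \vdash C:s$, the proof
is unchanged. Otherwise $\Delta$ itself is saturated in $\Gamma,x:C$,
so the induction hypothesis gives $\Delta \vdash D:s_2$ and, for (abs),
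$\Delta \vdash u:D$. In particular $x$ is not free in these terms. We
add $x':C$ with (weak), for a fresh $x' \in \V_{s_1}$, and apply the
rule with $x'$ in place of $x$.
\end{remark}

\begin{remark}[Functionality]
The proof of Theorem \ref{main} uses functionality only through Lemma
\ref{strengthening}. Van Benthem Jutting \cite{Jutting} proved
strengthening for all Pure type systems, so quoting his result in place
of the appendix removes this hypothesis.
\end{remark}

\appendix
\section{Strengthening}\label{appendix}

This appendix concerns the usual system $\T$ only, and is not new: it
is a version of the classical argument for functional systems, due to
Geuvers and Nederhof \cite{GN}. A \emph{reduct} of a term is obtained
from it by zero or more $\beta$-steps. We use the following basic facts
\cite{GN}, \cite[Section 5.2]{Barendregt}, none of which depends on
strengthening. First, convertible terms have a common reduct
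(\emph{confluence}). Next, suppose $\Gamma \vdash t:A$.
\begin{itemize}
\item \emph{Contexts.} The context $\Gamma$ is well-formed and declares
  the free variables of $t$.
\item \emph{Thinning.} If $\Gamma \subseteq \Gamma'$ and $\Gamma'$ is
  well-formed, then $\Gamma' \vdash t:A$.
\item \emph{Generation.} If $t$ is a sort, it is the first component of
  an axiom. If $t$ is a product, an abstraction, or an application,
  then some judgement $\Gamma \vdash t:B$ follows from derivable
  premises by (prod), (abs), or (app), respectively.
\item \emph{Correctness of types.} The term $A$ is a sort or has a type
  in $\Gamma$.
\item \emph{Reduction.} If $t'$ and $A'$ are reducts of $t$ and $A$,
  then $\Gamma \vdash t':A'$.
\item \emph{Uniqueness}, for functional systems. If
  $\Gamma \vdash t:B$, then $A \equiv B$.
\end{itemize}

\begin{lemma}[Restriction]\label{restriction}
In a functional Pure type system, suppose that $\Gamma \vdash t:A$ and
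that $\Delta \subseteq \Gamma$ is well-formed and declares the free
variables of $t$. Then $\Delta \vdash t:A'$ for some reduct $A'$ of
$A$. In particular, if $A$ is a sort, then $\Delta \vdash t:A$.
\end{lemma}

\begin{proof}
We first observe that, for any $\Delta \subseteq \Gamma$, if
$\Gamma \vdash t:A$ and $t$ has some type $B$ in $\Delta$, then it has
in $\Delta$ a type that is a reduct of $A$. Indeed $A \equiv B$ by
thinning and uniqueness, and we conclude by confluence and reduction.

We now use induction on the size of $t$. By the observation, it is
enough in each case to find some type for $t$ in $\Delta$. We obtain
premises by generation and name them as in Figure \ref{rules}.
\begin{itemize}
\item If $t$ is a sort or a variable, Lemma \ref{start} applies.

\item If $t = (x:C) \ra D$, the induction hypothesis gives
  $\Delta \vdash C:s_1$. Since $\Gamma,x:C$ is well-formed, uniqueness
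  and confluence give $x \in \V_{s_1}$, so $\Delta,x:C$ is well-formed.
  The induction hypothesis then gives $\Delta,x:C \vdash D:s_2$, and
  (prod) applies.

\item If $t = \lambda x:C~u$, we get in the same way
  $\Delta \vdash C:s_1$ and $\Delta,x:C \vdash u:D'$, for a reduct $D'$
  of $D$. By reduction, $\Gamma,x:C \vdash D':s_2$. The term $D'$ also
  has a type in $\Delta,x:C$: by generation and Lemma \ref{start} if it
  is a sort, and by correctness of types otherwise. The observation
  gives $\Delta,x:C \vdash D':s_2$, and (abs) applies.

\item If $t = u~v$, the induction hypothesis gives
  $\Delta \vdash u:(x:C_1) \ra D_1$ and $\Delta \vdash v:C_2$, where
  $C_1$ and $C_2$ are reducts of $C$. By confluence and reduction, both
  can be replaced with a common reduct, and (app) applies. \qedhere
\end{itemize}
\end{proof}

Lemma \ref{strengthening} is the case $\Gamma = (\Delta,x:C)$, $t = B$,
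and $A = s$.

\end{document}
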